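\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Erl}{Erl}

\title{Retrials in Loss Systems: Short Proofs of the Stationary Mean-Field Limit and the Power-of-$d$ Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with unit-mean exponential service times reach $N$ identical loss servers of capacity $C$ in a Poisson stream of rate $N\lambda$. Each job samples $d$ servers uniformly and joins either the first one with room (retrial-of-$d$) or the least occupied one (power-of-$d$). It is lost if all $d$ are full. We give short, self-contained proofs of the three theorems of Cuesta, Jonckheere, Prabhu and Brun on this model. One $\ell_1$ contraction yields a unique mean-field equilibrium, its global stability, and the convergence of the stationary distributions to it. The two comparison theorems then follow from the equilibrium equations in a few lines each. In the mean-field limit, power-of-$d$ blocks no more than retrial-of-$d$, and strictly less when $C,d\ge2$. In the same limit, retrial-of-$\tilde d$ with $\tilde d>d$ blocks strictly less than power-of-$d$ whenever $\lambda\ge C\tilde d/(\tilde d-d)$. These proofs use neither a coupling of the two policies nor asymptotic expansions.
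\end{abstract}

\section{Introduction}\label{sec:intro}

A dispatcher that probes only a few servers of a large loss system can use its probes in two ways. Under \emph{retrial-of-$d$} it tries at most $d$ random servers in turn and stops at the first that is not full. Under \emph{power-of-$d$} it inspects $d$ random servers and picks the least occupied. The first rule needs less information, and one would like to know what this costs in lost jobs.

The mean-field behavior of the power-of-$d$ loss model is studied in \cite{XDLS,MKMG,VM}. Immediate retrials, with a slower service rate for rerouted jobs, are studied in \cite{MR}. The work closest to ours is that of Cuesta, Jonckheere, Prabhu and Brun \cite{CJPB}, who prove three theorems. First, the stationary state under retrial-of-$d$ concentrates at a unique equilibrium as the number of servers grows. Second, in this limit power-of-$d$ blocks no more than retrial-of-$d$. Third, one extra attempt reverses the order when the load is high enough. These results are theirs. Our contribution is a simpler proof of each, with a somewhat stronger conclusion. We keep their numbering of the theorems and use none of their results.

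For Theorem~\ref{thm:limit}, the argument in \cite{CJPB} combines an inductive bound on the derivative of the Erlang function, stability arguments taken from \cite{XDLS}, a process-level limit theorem and compactness. We replace all four by the fact that one Euler step of the fluid equation is an $\ell_1$ contraction. The link between monotonicity, mass balance and $\ell_1$ contraction is classical \cite{CT}. For power-of-$d$, Vasantam and Mazumdar \cite{VM} prove exponential stability and note, at the equilibrium, the structure of the Jacobian that we use. Our error bound has order $N^{-1/2}$, an order familiar from Stein's method for mean-field models \cite{Ying}.

For Theorem~\ref{thm:equal}, the argument in \cite{CJPB} couples two finite systems, proves a majorization by case analysis, and passes to the limit under both policies. We observe that the ratio of the two equilibrium laws is unimodal, so that the wrong order would violate conservation of mass. The birth--death description of the power-of-$d$ equilibrium is known (see \cite{VM}). Deducing a stochastic order from the shape of a likelihood ratio and its value at an endpoint is an idea found in \cite{Whitt,Yu}.

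For Theorem~\ref{thm:high}, the argument in \cite{CJPB} bounds each blocking probability by an Erlang expression and expands both bounds to second order, which gives an unspecified threshold. We bound the ratio of busy to idle capacity instead. This takes one line for each policy and gives an explicit threshold. The retrial bound is an elementary inequality for the Erlang distribution, of the kind studied in \cite{Sobel,Harel}.

We also shorten the proofs of two complementary results of \cite{CJPB}: the comparison of retrial-of-$3$ with power-of-$2$ for $C=2$, and the pathwise comparison of finite systems. Neither is needed for the three theorems.

\subsection*{Organization}
Section~\ref{sec:model} sets up both policies in a common notation. Section~\ref{sec:unique} proves the contraction and identifies the equilibrium. Section~\ref{sec:conv} states the convergence theorem, and Section~\ref{sec:comp} compares the policies. The two proofs that involve finite systems are given in Section~\ref{sec:add}.

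\section{Description of the model}\label{sec:model}

Fix integers $C,d\ge1$ and a real $\lambda>0$. Each of $N$ servers can serve up to $C$ jobs at once. Arrivals form a Poisson process of rate $N\lambda$, and service times are independent exponentials of mean $1$. (For service rate $\mu$, rescale time and replace $\lambda$ by $\lambda/\mu$.) Each arriving job draws a uniform list of $d$ servers, with replacement or, if $N\ge d$, without. It is lost if every listed server is full. Otherwise it joins the first non-full server on the list under retrial-of-$d$, and a least occupied server on the list under power-of-$d$.

Let $S^{(N)}_k(t)$ be the fraction of servers holding at least $k$ jobs. Then $S^{(N)}$ is a Markov chain on a finite subset of the compact convex set
\[
\mathcal S=\{s\in\mathbb R^C:\ 1\ge s_1\ge\dots\ge s_C\ge0\}.
\]
It can reach the empty state from every state, so it has a unique stationary distribution. Throughout, $s_0=1$, $s_{C+1}=0$, and $|\cdot|$ is the $\ell_1$ norm. Put $g_d(u)=\sum_{j=0}^{d-1}u^j$ and, for $1\le k\le C$,
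\begin{equation}\label{eq:b}
b_k(s)=
\begin{cases}
\lambda\, g_d(s_C) & \text{for retrial-of-}d,\\[2pt]
\lambda\sum_{j=0}^{d-1}s_{k-1}^{\,j}\,s_k^{\,d-1-j} & \text{for power-of-}d.
\end{cases}
\end{equation}
In both cases $0\le b_k\le\lambda d$ on $\mathcal S$. With replacement, coordinate $k$ increases by $1/N$ at rate $Nb_k(s)(s_{k-1}-s_k)$, which for power-of-$d$ equals $N\lambda(s_{k-1}^d-s_k^d)$. It decreases by $1/N$ at rate $Nk(s_k-s_{k+1})$. The \emph{fluid model} is therefore $\dot s=F(s)$, where
\begin{equation}\label{eq:F}
F_k(s)=b_k(s)(s_{k-1}-s_k)-k(s_k-s_{k+1}),\qquad 1\le k\le C.
\end{equation}
An \emph{equilibrium} is a zero of $F$ in $\mathcal S$. For either policy, summing \eqref{eq:F} gives the mass balance
\begin{equation}\label{eq:mass}
\sum_{k=1}^C F_k(s)=\lambda(1-s_C^d)-\sum_{k=1}^C s_k.
\end{equation}
We write $\Erl_C(x)=(x^C/C!)\big/\sum_{k=0}^C x^k/k!$ for the Erlang loss function.

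\section{Uniqueness}\label{sec:unique}

\begin{prop}\label{prop:unique}
Each policy has exactly one equilibrium, denoted $\pi$ for retrial-of-$d$ and $q$ for power-of-$d$. Moreover, $\pi_C$ is the only solution $p\in[0,1]$ of $p=\Erl_C(\lambda g_d(p))$.
\end{prop}

This proposition and the convergence theorem both rest on the following lemma.

\begin{lemma}\label{lem:contr}
Let $\kappa=\lambda d+C$ and $T(s)=s+F(s)/\kappa$. For either policy, $T$ maps $\mathcal S$ into itself, and
\[
|T(x)-T(y)|\le(1-1/\kappa)\,|x-y|\qquad\text{for all }x,y\in\mathcal S.
\]
\end{lemma}

\begin{proof}
Take a random variable on $\{0,\dots,C\}$ with tail probabilities $s\in\mathcal S$. Let it make one step, going from $k-1$ to $k$ with probability $b_k(s)/\kappa$, going from $k$ to $k-1$ with probability $k/\kappa$, and otherwise staying put. This is possible because $b_k\le\lambda d$ and $k\le C$. The new tail probabilities are $T(s)$, so $T(s)\in\mathcal S$.

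On $\mathcal S$ we have $\partial_jF_k\ge0$ for $j\ne k$, and $\partial_kF_k\ge-\lambda d-k\ge-\kappa$. For power-of-$d$, this is read off from the arrival term $\lambda(s_{k-1}^d-s_k^d)$. For retrial-of-$d$, it is clear if $g_d(s_C)$ is held fixed, and differentiating that factor only adds $\lambda g_d'(s_C)(s_{k-1}-s_k)\ge0$ to $\partial_CF_k$. Thus the Jacobian of $T$ has nonnegative entries. By \eqref{eq:mass} its column sums are at most $1-1/\kappa$, and hence so is its $\ell_1$ operator norm. Integrating along the segment from $x$ to $y$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Equilibria are the fixed points of $T$, so there is exactly one by Banach's theorem. Under retrial-of-$d$, the equation $F(s)=0$ says that the probabilities $s_k-s_{k+1}$, $0\le k\le C$, are proportional to $(\lambda g_d(s_C))^k/k!$. Hence $\pi_C$ solves the scalar equation. Conversely, if $p$ solves it, the law proportional to $(\lambda g_d(p))^k/k!$ has mass $p$ at $C$. Its tail vector is then an equilibrium, so $p=\pi_C$.
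\end{proof}

\section{Convergence results}\label{sec:conv}

The next theorem is deduced from Lemma~\ref{lem:contr} in Section~\ref{sec:addconv}.

\begin{theorem}\label{thm:limit}
Fix either policy, and let $s^*$ be its equilibrium.
\begin{enumerate}
\item[(a)] For each $s^0\in\mathcal S$, the fluid model has a unique solution $s:[0,\infty)\to\mathcal S$ with $s(0)=s^0$. It satisfies $|s(t)-s^*|\le e^{-t}|s^0-s^*|$.
\item[(b)] In stationarity, for sampling with or without replacement,
\[
\mathbb E\,|S^{(N)}-s^*|\le(\lambda d+C)\sqrt{\frac{C}{2N}}+\frac{\lambda d^2}{N}.
\]
As $N\to\infty$, the stationary distributions converge weakly to $\delta_{s^*}$, and the stationary blocking probabilities converge to $(s_C^*)^d$.
\end{enumerate}
\end{theorem}

\section{Comparison of the two policies}\label{sec:comp}

For $0\le k\le C$, let $\rho(k)=\pi_k-\pi_{k+1}$ and $\nu(k)=q_k-q_{k+1}$ be the equilibrium occupancy laws. Their means are $m_R=\sum_{k=1}^C\pi_k$ and $m_P=\sum_{k=1}^Cq_k$. With $a=\lambda g_d(\pi_C)$, equations \eqref{eq:F} and \eqref{eq:mass} give, for $1\le k\le C$,
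\begin{align}
k\rho(k)&=a\,\rho(k-1), & m_R&=\lambda(1-\pi_C^d),\label{eq:R}\\
k\nu(k)&=b_k(q)\,\nu(k-1), & m_P&=\lambda(1-q_C^d),\label{eq:P}
\end{align}
where $b_k(q)$ is the power-of-$d$ rate in \eqref{eq:b}. Since $a>0$, every $\rho(k)$ is positive, and in particular $m_R<C$. The mean-field comparisons below use only these facts.

\subsection{Comparison for the same $d$}

\begin{theorem}\label{thm:equal}
For all $C,d\ge1$ and $\lambda>0$, the mean-field blocking probabilities satisfy $q_C^d\le\pi_C^d$. Equality holds if and only if $C=1$ or $d=1$.
\end{theorem}

\begin{proof}
Assume $q_C\ge\pi_C$. We show that $q=\pi$. The ratio $r_k=\nu(k)/\rho(k)$ satisfies $r_k=r_{k-1}\,b_k(q)/a$, and $b_k(q)$ is nonincreasing in $k$ because $q_k$ is. So $r$ is first nondecreasing and then nonincreasing, and $\{k:r_k\ge1\}$ is an interval. It contains $C$ by assumption, so it equals $\{j,\dots,C\}$ for some $j$. Now
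\[
q_k-\pi_k=\sum_{i\ge k}\bigl(\nu(i)-\rho(i)\bigr)=\sum_{i<k}\bigl(\rho(i)-\nu(i)\bigr).
\]
The first sum has nonnegative terms if $k\ge j$, and the second does if $k<j$. Hence $q_k\ge\pi_k$ for every $k$. But $m_P=\lambda(1-q_C^d)\le\lambda(1-\pi_C^d)=m_R$, so $q=\pi$. This proves the inequality.

If equality holds, then $q=\pi$, so $b_1(q)=a$, that is, $g_d(\pi_1)=g_d(\pi_C)$. This is impossible when $C,d\ge2$, since then $\pi_1>\pi_C$ and $g_d$ is strictly increasing. When $C=1$ or $d=1$, the two rates in \eqref{eq:b} coincide, so $q=\pi$.
\end{proof}

\subsection{Comparison at high load}

In this subsection and the next, the retrial policy makes up to $\tilde d$ attempts. Thus $\pi$, $\rho$, $a$, $m_R$ and \eqref{eq:R} are taken with $\tilde d$ in place of $d$.

\begin{theorem}\label{thm:high}
Let $C\ge1$ and $1\le d<\tilde d$. If $\lambda\ge C\tilde d/(\tilde d-d)$, then the mean-field blocking probabilities of retrial-of-$\tilde d$ and power-of-$d$ satisfy $\pi_C^{\tilde d}<q_C^d$.
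\end{theorem}

\begin{proof}
By \eqref{eq:R} and \eqref{eq:P}, we must show that $m_R>m_P$. Since $C-m_P=\sum_{k=1}^C(1-q_k)$,
\begin{equation}\label{eq:idleP}
m_P=\lambda(1-q_C^d)\le\lambda d\,(1-q_C)\le\lambda d\,(C-m_P).
\end{equation}
Next, multiply the identity $a\rho(k-1)=k\rho(k)$ by $C-k+1$ and sum over $1\le k\le C$:
\begin{equation}\label{eq:idleR}
a\,(C-m_R)=m_R+\sum_{k=0}^C k(C-k)\rho(k)\le m_R+C\,(C-m_R).
\end{equation}
For $1\le j<\tilde d$ we have $\lambda\pi_C^j\ge\lambda\pi_C^{\tilde d}=\lambda-m_R>\lambda-C$. Therefore
\[
a-C=(\lambda-C)+\sum_{j=1}^{\tilde d-1}\lambda\pi_C^j>\tilde d\,(\lambda-C)\ge\lambda d,
\]
where the last step is the hypothesis on $\lambda$. So \eqref{eq:idleR} gives $m_R>\lambda d\,(C-m_R)$. Together with \eqref{eq:idleP}, this yields $m_R>\lambda dC/(1+\lambda d)\ge m_P$.
\end{proof}

\begin{remark}
We do not claim that the threshold is optimal. For $(d,\tilde d)=(2,3)$ it equals $3C$, while the computations in \cite{CJPB} place the crossing near $1.04\,C$ for large $C$.
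\end{remark}

\subsection{Comparison for $C=2$, $d=2$ and $\tilde d=3$}

\begin{prop}\label{prop:C2}
If $C=2$, then for every $\lambda>0$ the mean-field blocking probabilities of retrial-of-$3$ and power-of-$2$ satisfy $\pi_2^3<q_2^2$.
\end{prop}

\begin{proof}
The law $\rho$ is proportional to $(2,2a,a^2)$, which gives $\pi_1^2=\pi_2(2-\pi_2)$. As in \cite{CJPB}, write $\pi_2=u^2$ with $0<u<1$. Then $\pi_1>u$, so $\lambda>(u+u^2)/(1-u^6)$ by \eqref{eq:R}.

Suppose that $q_2\le u^3$. Then $m_P\ge m_R$ and $q_2\le\pi_2$, so $q_1\ge\pi_1$. Equation \eqref{eq:P} with $k=2$ now gives
\[
2q_2=\lambda(q_1^2-q_2^2)\ge\frac{u+u^2}{1-u^6}\,(2u^2-u^4-u^6)
=u^3\,\frac{2+2u+u^2+u^3}{1+u^2+u^4}>2u^3,
\]
because $2u>2u^2$ and $u^2+u^3>2u^4$. This is a contradiction.
\end{proof}

\subsection{Comparison for finite $N$}

The proof of Theorem~\ref{thm:equal} in \cite{CJPB} also gives a pathwise statement. We record it here and prove it in Section~\ref{sec:addcomp}.

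\begin{prop}\label{prop:finite}
Fix $N$, $C$, $d$, $\lambda$ and a sampling mode, and start both systems empty. They can be coupled so that, at every time, power-of-$d$ has lost no more jobs than retrial-of-$d$.
\end{prop}

\section{Additional proofs}\label{sec:add}

\subsection{Proof for Section~\ref{sec:conv}}\label{sec:addconv}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(a) Since $F(s)=\kappa(T(s)-s)$, the initial value problem is equivalent to
\[
s(t)=e^{-\kappa t}s^0+\int_0^t\kappa e^{-\kappa(t-u)}\,T(s(u))\,du.
\]
For a continuous path $s:[0,\infty)\to\mathcal S$, the right side is an average of points of $\mathcal S$. By Lemma~\ref{lem:contr}, it defines a contraction of the space of such paths in the supremum norm. So there is a unique solution. As $T(s^*)=s^*$, the function $y(t)=e^{\kappa t}|s(t)-s^*|$ satisfies $y(t)\le y(0)+(\kappa-1)\int_0^ty(u)\,du$. Gr\"onwall's inequality gives $y(t)\le e^{(\kappa-1)t}y(0)$, as required.

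(b) Let $X$ be the stationary chain, and write its drift as $F+H$. With replacement, $H=0$. A list drawn without replacement has the law of a list drawn with replacement and conditioned to have no repetition. A repetition has probability at most $d^2/(2N)$, so the two laws are within $d^2/N$ in $\ell_1$. Thus $|H|\le\lambda d^2/N$ in both cases.

The process $M(t)=X(t)-X(0)-\int_0^t(F+H)(X(u))\,du$ is a martingale. Integration by parts gives
\begin{equation}\label{eq:duhamel}
X(t)-s^*=e^{-\kappa t}(X(0)-s^*)+\int_0^te^{-\kappa(t-u)}\Bigl[\kappa\bigl(T(X(u))-s^*\bigr)+H(X(u))\Bigr]du+Z(t),
\end{equation}
where $Z(t)=\int_0^te^{-\kappa(t-u)}\,dM(u)$. Each jump changes one coordinate by $1/N$, and the total jump rate is at most $N(\lambda+C)\le N\kappa$. By the martingale isometry,
\[
\mathbb E\sum_{k=1}^CZ_k(t)^2\le\frac{\kappa}{N}\int_0^te^{-2\kappa(t-u)}\,du\le\frac1{2N},
\]
so $\mathbb E|Z(t)|\le\sqrt{C/(2N)}$ by Cauchy--Schwarz. By stationarity, $\Delta=\mathbb E|X(t)-s^*|$ does not depend on $t$. Take expected norms in \eqref{eq:duhamel}, apply Lemma~\ref{lem:contr}, and let $t\to\infty$:
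\[
\Delta\le\Bigl(1-\frac1\kappa\Bigr)\Delta+\frac{\lambda d^2}{\kappa N}+\sqrt{\frac{C}{2N}}.
\]
This rearranges to the stated bound, which implies weak convergence. Finally, Poisson arrivals see the stationary distribution, so the blocking probability is within $d^2/N$ of $\mathbb E[X_C(0)^d]$. This expectation tends to $(s_C^*)^d$.
\end{proof}

\subsection{Proof for Section~\ref{sec:comp}}\label{sec:addcomp}

The coupling below is essentially that of \cite{CJPB}. We shorten its analysis by tracking the number of jobs above each level, a standard device in load balancing \cite{Turner,MBLW}.

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
After each event, rank the servers of each system so that their occupancies satisfy $x_1\ge\dots\ge x_N$, and number the jobs server by server in this order. Give both systems the same arrival times and the same lists of sampled ranks. For departures, use $NC$ common Poisson clocks of rate $1$: when clock $n$ rings, job $n$ leaves each system in which it exists.

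Let $L$ be the number of jobs lost so far, and put
\[
Q_k=\#\{i:x_i\ge k\},\qquad W_k=L+\sum_{i=1}^N(x_i-k)^+.
\]
Superscripts $P$ and $R$ indicate the policy. We show by induction on events that $W_k^P\le W_k^R$ for $0\le k\le C$. The case $k=C$ is the proposition, since $W_C=L$.

An arrival raises each $W_k$ by $0$ or $1$, and a departure lowers it by $0$ or $1$. So we need only consider an index $k$ with $W_k^P=W_k^R$ just before the event. We have $Q_0=N$, $Q_{C+1}=0$, and $Q_j=W_{j-1}-W_j$ for $1\le j\le C$. At such an index, the induction hypothesis therefore gives
\[
Q_k^P\le Q_k^R,\qquad Q_{k+1}^P\ge Q_{k+1}^R,\qquad L^P\le L^R.
\]

An arrival raises $W_k$ exactly when it is lost or joins a server holding at least $k$ jobs. If it raises $W_k^P$, then all sampled ranks are at most $Q_k^P\le Q_k^R$, so it also raises $W_k^R$.

Clock $n$ lowers $W_k$ exactly when $n\le\sum_{i:\,x_i>k}x_i=W_k-L+kQ_{k+1}$. This bound is at least as large for $P$ as for $R$. So if the clock lowers $W_k^R$, it also lowers $W_k^P$.
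\end{proof}

\end{document}
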